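# Local disentanglers cannot improve the Haar gradient decay factor, and isotropic trees amplify gradients only for $b\gtrsim\chi$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Haar-random hierarchical tensor network states (TNS) with branching ratio $b$ and bond dimension $\chi$, Miao and Barthel found that the energy-gradient variance in layer $\tau$ scales as $(b\eta)^\tau$. We determine how far this decay factor can be raised, for independently sampled tensors and extensive $k$-local Hamiltonians. First, we bound the variance for Haar-random isometric networks of arbitrary wiring by a moment of a classical random walk. Binary trees attain this bound up to a constant. For any arrangement of local disentanglers, we obtain $\eta\le(\chi-\chi^{-1})/(\chi^b-\chi^{-b})$, which is the value for trees. Second, we consider trees with any isotropic tensor ensemble, meaning one that prefers no basis on any leg. The largest possible decay factor is $\max\{1,b/(\chi+1)\}$ for $b\le3$ and for $\chi=2$, and it is $1+o(1)$ times this value as $b+\chi\to\infty$. Exponential growth with $\tau$ is possible for $b>\chi+1$ and impossible for $b\le\chi-O(\chi^{5/6}\sqrt{\ln\chi})$. This follows from a new no-cloning inequality: in the latter range, the unitarities of the $b$ marginals of a channel from one qudit to $b$ qudits of dimension $\chi$ sum to at most one.

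## I. Introduction

Variational quantum algorithms estimate energy gradients from finitely many measurements, so the size of these gradients affects their cost. In deep unstructured circuits, gradients are exponentially small in the system size [1]. Tree tensor network states (TTNS) [2] and the multiscale entanglement renormalization ansatz (MERA) [3] escape such barren plateaus. After work on qubit circuits with local observables [4,5], Miao and Barthel [6,7] showed this for extensive Hamiltonians and general bond dimension $\chi$. For Haar-random tensors, they found that the gradient variance in layer $\tau$ scales as $(b\eta)^\tau$, and they computed $\eta$ for several networks.

In all of their examples $b\eta<1$, so the layers that encode long-distance physics receive the weakest signal. Their MERA also have smaller $\eta$ than the corresponding trees. One may hope to do better with a different wiring or with a different distribution of the initial tensors. In this work, we find the limits of the first option for Haar-random tensors and of the second for trees with basis-independent initialization.

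Concerning the wiring, the values of $\eta$ in Refs. [6,7] come from diagonalizing a separate channel for each network. Napp's bounds [8] cover general architectures, but their decay is governed by depth, connectivity and operator weight, and they do not identify the best hierarchical network. Nor can one simply argue that more gates scramble more, since deleting gates can accelerate scrambling [9].

Concerning the distribution, we will see that the decay factor of a tree is the sum of the unitarities [10] of the $b$ marginal channels of one tensor. Girling, Cîrstoiu, and Jennings [11] proved that this sum is at most one for $b=2$. For qubits and $b\ge3$, an inequality of Wyderka and Gühne [12] bounds it by $b/3$. We are not aware of an earlier proof that the bound of one persists for a number of outputs growing with the dimension.

Our arguments rest on two ideas. For Haar-random gates, second moments obey a linear recursion with positive coefficients, and we give two upper bounds that this recursion preserves for every wiring. For general tensors, only a few outputs can be strongly entangled with a reference for the input. The other outputs are nearly classical, and the signal at each of them is at most about $1/\chi$ times the coherence that the strong outputs have lost.

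For independently sampled tensors, there are three consequences: (i) no wiring of Haar-random tensors makes the variance grow with the system size, (ii) among Haar-random hierarchical TNS with local disentanglers, trees have the largest decay factor, and (iii) for trees with isotropic tensors, amplification sets in at the branching ratio $(1+o(1))\chi$.

## II. Gradient variances in isometric circuits

We describe an isometric TNS as a circuit on $L$ wires of dimension $q\ge2$, each initialized in $|0\rangle$ and touched by at least one gate. An isometry is a gate for which some input wires are still fresh. For full TTNS and MERA, we take $q=\chi$, including the physical legs, as in the numerics of Ref. [6]. For networks built from qubit gates, $q=2$.

Up to a constant, the Hamiltonian has a unique expansion over nonempty sets of wires,

$$
H=\sum_A H_A\quad\text{with}\quad \operatorname{Tr}_jH_A=0\ \text{ for all } j\in A .
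$$

With the trace taken over $A$ only, define

$$
c_A:=\frac{\operatorname{Tr}H_A^2}{(q^2-1)^{|A|}},\qquad [m]:=\frac{q^m-q^{-m}}{q-q^{-1}},\qquad K:=\max_j\sum_{A\ni j}[|A|]\,c_A. \tag{1}
$$

We call $H$ extensive and $k$-local if its terms have bounded norm, act on at most $k$ wires, and each wire occurs in boundedly many terms. Then $K$ is bounded independently of $L$.

Fix a gate $U$ acting on a set $G$ of wires, and let $N=q^{|G|}$. Choose a Hermitian operator basis on $G$ with $\operatorname{Tr}(\sigma_n\sigma_{n'})=N\delta_{nn'}$. Let $\delta_n$ be the derivative of the output density operator under $U\to Ue^{i\theta\sigma_n}$ at $\theta=0$. In the normalization of Ref. [6], the Riemannian gradient $g$ has the variance

$$
\operatorname{Var}g=\operatorname{Avg}\frac1N\operatorname{Tr}(g^\dagger g)=\frac1{N^2}\sum_n\operatorname{Avg}\,(\operatorname{Tr}H\delta_n)^2 .
$$

The sum does not depend on the basis, so we may equally perturb $U\to e^{i\theta\sigma_n}U$.

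In all ensembles below, a fixed unitary on an output wire can be absorbed into the last gate on that wire. The operator spaces of the different $H_A$ are inequivalent irreducible representations of $\mathrm U(q)^L$, with dimensions $(q^2-1)^{|A|}$. Let $\mathcal P_A$ project onto operators on $A$ that are traceless on each wire. Schur's lemma gives

$$
\operatorname{Var}g=\sum_A\frac{c_A}{N^2}\sum_n\operatorname{Avg}\|\mathcal P_A\operatorname{Tr}_{\bar A}\delta_n\|_2^2\ \le\ \sum_Ac_A\,w(A), \tag{2}
$$

where $w(A):=N^{-2}\sum_n\operatorname{Avg}\|\operatorname{Tr}_{\bar A}\delta_n\|_2^2$. Since $\operatorname{Tr}\delta_n=0$, the terms with $|A|=1$ agree on both sides.

## III. Haar-random networks with arbitrary wiring

Let all gates be independent and Haar distributed. They may have any sizes and positions. We define $w$ in the same way at every intermediate time after the perturbation.

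Consider a gate $W$ on a set $G'$ of $\ell$ wires, and let $m=|A\cap G'|$. The Haar average of $W^{\dagger\otimes2}\operatorname{Swap}_{A\cap G'}W^{\otimes2}$ is a combination of $\mathbb 1$ and $\operatorname{Swap}_{G'}$. Its coefficients are fixed by the traces against these two operators. This gives the standard recursion [13,14]

$$
w_{\rm after}(A)=\frac{[\ell-m]}{[\ell]}\,w(A\setminus G')+\frac{[m]}{[\ell]}\,w(A\cup G'). \tag{3}
$$

Just before $U$, the derivative is $i[\sigma_n,\rho]$, where $\rho$ is the current state. Hence $w(A)=0$ for $A\cap G=\emptyset$. For $A\supseteq G$, the identity $\sum_n\sigma_nY\sigma_n=N\,\mathbb 1_G\otimes\operatorname{Tr}_GY$ yields

$$
w(A)=2\operatorname{Avg}\Big(\operatorname{Tr}\rho_A^2-\frac1N\operatorname{Tr}\rho_{A\setminus G}^2\Big)\le2. \tag{4}
$$

By Eq. (3), just after $U$,

$$
w(A)\le 2\,[|A\cap G|]\,/\,[|G|]. \tag{5}
$$

We compare $w$ with a classical walk. It starts on a uniformly random output wire of $U$. Whenever it enters a later gate, it leaves on a uniformly random wire of that gate. The same averaging process serves as an analogy for scrambling in Ref. [9]. Let $p_j$ be the probability that the walk ends on wire $j$.

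**Theorem 1 (Arbitrary wiring).** *For every circuit of independent Haar-random gates and every gate $U$ in it,*

$$
\operatorname{Var}g\le2K\sum_jp_j^{\alpha}\le 2K,\qquad\text{where}\quad\alpha:=\log_2(q+q^{-1})>1. \tag{6}
$$

*For the root of any binary tree and identical single-site terms, the first bound is attained up to the factor $1-q^{-2}$.*

*Proof.* The function $\ln\sinh e^t$ is convex, because $x\coth x$ increases for $x>0$. So $\ln([m]/m^\alpha)$ is convex in $\ln m$. It vanishes at $m=1$ and $m=2$, and is therefore nondecreasing on the positive integers. Thus

$$
m^\alpha\le[m]\quad\text{and}\quad\frac{[m]}{[\ell]}\le\Big(\frac m\ell\Big)^\alpha\quad\text{for integers }0\le m\le\ell. \tag{7}
$$

Let $p(A)$ be the probability that the walk is currently in $A$. We claim that $w(A)\le2p(A)^\alpha$ at all times after $U$. Initially, this follows from Eqs. (5) and (7). A later gate updates the walk according to

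$$
p_{\rm after}(A)=\frac{\ell-m}\ell\,p(A\setminus G')+\frac m\ell\,p(A\cup G').
$$

Call the two summands $x$ and $y$. Equations (3) and (7) give $w_{\rm after}(A)\le2(x^\alpha+y^\alpha)\le2(x+y)^\alpha$, which proves the claim. At the output,

$$
p(A)^\alpha\le|A|^{\alpha-1}\sum_{j\in A}p_j^\alpha\le[|A|]\sum_{j\in A}p_j^\alpha .
$$

Inserting this into Eq. (2) proves Eq. (6).

In a binary tree, let $D_j$ be the number of gates on the path from the root to wire $j$, including the root. Then $p_j=2^{-D_j}$. Equations (3) and (4) give $w(\{j\})=2(1-q^{-2})[2]^{-D_j}=2(1-q^{-2})p_j^\alpha$. ∎

So spreading the influence of a Haar-random tensor over many sites always has a price. For qubit gates, Eq. (6) gives $\operatorname{Var}g\le2K(\max_jp_j)^{0.32}$, regardless of the depth and of the number of fresh qubits.

## IV. Hierarchical TNS with Haar-random tensors

Now let $q=\chi$. In the preparation direction, each layer first maps every site into $b\ge2$ sites by an isometry. It then applies an arbitrary sequence of disentanglers to the resulting sites. Layer 1 is applied last.

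For $U$ in layer $\tau$, let $\mathcal S$ be the set of physical sites whose causal cones contain $U$. We call the disentanglers *local* if $|\mathcal S|=O(b^\tau)$. This holds for lattice MERA in any dimension when each layer has bounded range and depth.

**Theorem 2 (Optimality of trees).** *For independent Haar-random tensors and any tensor $U$ in layer $\tau$,*

$$
\operatorname{Var}g\le2K\min\Big\{\frac{|\mathcal S|}{[b]^{\tau-1}},\ b^{(1-\alpha)(\tau-1)}\Big\}. \tag{8}
$$

*Hence, if $K$ is bounded, the disentanglers are local, and the variance scales as $(b\eta)^\tau$, then*

$$
\eta\le\frac1{[b]}=\frac{\chi-\chi^{-1}}{\chi^b-\chi^{-b}}. \tag{9}
$$

*For $b=2$, locality of the disentanglers is not needed. The TTNS attains Eq. (9) when the single-site weights $c_{\{j\}}$ are bounded away from zero.*

*Proof.* By Eq. (5), just after $U$ we have $w(A)\le C[|A|]$ with $C=2$ for all sets $A$ of present sites. If $U$ is an isometry, we regard the other isometries of its layer as applied before it. The addition theorem for $\sinh$ gives

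$$
[\ell-m][n-m]+[m][n+\ell-m]=[\ell][n].
$$

So the function $A\mapsto[|A|]$ is a fixed point of the recursion (3), and disentanglers preserve the bound with the same $C$.

Next, apply Eq. (3) to all isometries of one layer. Fresh wires are pure and do not affect $w$. We obtain $w_{\rm after}(A)=\sum_B\nu(B)w(B)$, where $B$ runs over sets of old sites and $\nu(B)\ge0$. The fixed-point property says that $\sum_B\nu(B)\,[b|B|]=[|A|]$. Since $\sinh(bx)/\sinh x$ increases with $x$, we have $[bn]\ge[b][n]$. Therefore $w_{\rm after}(A)\le C[|A|]/[b]$.

After $\tau-1$ such rounds, $w(A)\le2[|A|]/[b]^{\tau-1}$. Moreover, $w(A)=0$ unless $A$ meets $\mathcal S$. Equation (2) now gives the first bound in Eq. (8).

For the second, note that disentanglers do not increase $\max_jp_j$, while every round of isometries divides it by $b$. Apply Theorem 1. For $b=2$, the resulting factor per layer is $2^{1-\alpha}=2/[2]$.

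In a TTNS, the state on $G$ has rank at most $\chi$. Equations (3) and (4) give $w(\{j\})\ge2(\chi^{-1}-\chi^{-b})[b]^{-\tau}$ for each of the $b^\tau$ sites in $\mathcal S$. ∎

For $b=2$ and $b=3$, Eq. (9) gives the TTNS values $\chi/(1+\chi^2)$ and $\chi^2/(1+\chi^2+\chi^4)$ of Ref. [6]. These are thus the best values for any Haar-random MERA with local disentanglers and the same $b$ and $\chi$.

## V. TTNS with isotropic tensor ensembles

To exceed Eq. (9) with independent tensors, we change their distribution. Consider a $b$-ary TTNS with independent, identically distributed isometries $V:\mathbb C^\chi\to(\mathbb C^\chi)^{\otimes b}$. We call the distribution *isotropic* if it is invariant under unitaries on each single leg. Examples are the Haar measure and any fixed isometry dressed with independent Haar-random unitaries on its legs.

Let $\mathcal E_j(X):=\operatorname{Tr}_{\bar j}(VXV^\dagger)$ be the channel to output $j$, and let $\{X_a\}$ be an orthonormal basis of traceless Hermitian $\chi\times\chi$ matrices. The unitarities [10] and their average sum are

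$$
u_j:=\frac1{\chi^2-1}\sum_a\|\mathcal E_j(X_a)\|_2^2\qquad\text{and}\qquad\lambda:=\operatorname{Avg}\sum_{j=1}^bu_j. \tag{10}
$$

For the Haar measure, $\lambda=b/[b]$. In general, $\lambda$ takes the role of $b\eta$.

**Proposition 3 (Decay factor).** *For an isotropic ensemble with $\lambda>0$, a $k$-local Hamiltonian, and any tensor in layer $\tau$,*

$$
\chi^{-b}\big(\min_jc_{\{j\}}\big)\,\lambda^{\tau-1}\ \le\ \operatorname{Var}g\ \le\ CK\,\tau^{2k}\lambda^{\tau-1},
$$

*where $C$ depends only on $\chi$, $b$, $k$, and $\lambda$.*

The proof is given in Appendix A. The largest decay factor over all isotropic ensembles is therefore

$$
\lambda_{\max}(b,\chi):=\max_V\sum_ju_j .
$$

There are two natural candidates for the maximum. A *wire* passes its input unitarily to one output and prepares a fixed state on the others. It has $\sum_ju_j=1$. The *copy tensor* $V|x\rangle=|x,\dots,x\rangle$ transmits the $\chi-1$ diagonal traceless matrices to every output, so $u_j=1/(\chi+1)$. Hence

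$$
\lambda_{\max}\ge\max\Big\{1,\frac b{\chi+1}\Big\}. \tag{11}
$$

For a nonary qubit tree, dressed copy tensors raise the decay factor from the Haar value $0.026$ to $3$. The next theorem shows that the two candidates are asymptotically optimal.

**Theorem 4 (No-cloning with many outputs).** *For every channel from $\mathbb C^\chi$ to $(\mathbb C^\chi)^{\otimes b}$, the unitarities of the marginals obey*

$$
\sum_ju_j\le\max\{1,b/3\}, \tag{12a}
$$

$$
\sum_ju_j\le\frac{b+\chi}{\chi+1}, \tag{12b}
$$

$$
\sum_ju_j\le\max\{1,\beta\}. \tag{12c}
$$

*Here, for an arbitrary $M>2\sqrt\chi$,*

$$
\beta:=\frac{\chi\,(\sqrt b+\kappa)^2}{(\chi^2-1)(1-2\sqrt\chi/M)},\qquad\kappa:=\big(\sqrt{M+2}+\sqrt3\big)\sqrt{4+2\ln\chi}.
$$

*If $\beta<1$, then $\sum_ju_j=1$ only for wires.*

The proofs are in Appendices B and C. Equation (12a) is a short extension of the qubit argument in Ref. [12]. The main result is Eq. (12c).

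Since $\lambda_{\max}$ is nondecreasing in $b$, there is a largest branching ratio $b_c(\chi)$ with $\lambda_{\max}=1$.

**Corollary 5 (Amplification threshold).** *Equation (11) is an equality for $b\le3$ and for $\chi=2$. In general,*

$$
\lambda_{\max}=(1+o(1))\max\Big\{1,\frac b{\chi+1}\Big\}\quad\text{as }b+\chi\to\infty,
$$

*and*

$$
\chi-O\big(\chi^{5/6}\sqrt{\ln\chi}\big)\le b_c(\chi)\le\chi+1 .
$$

*Proof.* The exact cases follow from Eq. (12a). For large $\chi$, the choice $M=\chi^{2/3}$ gives

$$
\beta=\big(1+O(\chi^{-1/6})\big)\Big(\sqrt{b/\chi}+O\big(\chi^{-1/6}\sqrt{\ln\chi}\big)\Big)^2
$$

uniformly in $b$. With Eq. (11), this proves the bounds on $b_c$ and the asymptotics for $\chi\to\infty$. For bounded $\chi$ and $b\to\infty$, use Eq. (12b). ∎

## VI. Discussion

Miao and Barthel suggested initializing a MERA through the corresponding TTNS, based on the networks they analyzed [6]. Theorem 2 shows that the underlying comparison of decay factors holds for every design of local Haar-random disentanglers.

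Changing the tensor distribution helps only up to a limit. For fixed $b$ and sufficiently large $\chi$, every isotropic tree ensemble has $\lambda<1$ unless its tensors are almost surely wires. In this regime, a tree initialization that avoids the exponential decay with nontrivial tensors must prefer certain bond bases, correlate the tensors, or vary their distribution across the network. Our results concern gradients at initialization. They do not address convergence or homogeneous TNS with shared tensors.

We have not determined $\lambda_{\max}$ exactly for all $b$ and $\chi$. The bound (12c) is effective only for $\chi$ of order $10^5$ and above. For example, with twenty qubits per bond and $M=2^{12}$, it gives $\lambda_{\max}=1$ for all $b\le10^5$. For all $b$ and $\chi$, Eq. (12b) is within a factor of two of Eq. (11). We conjecture that Eq. (11) is always an equality or, equivalently, that $\chi+1$ compatible unitarities sum to at most one.

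## Appendix A: Decay factor for isotropic trees

We prove Proposition 3. Write $\bar u_i=\operatorname{Avg}u_i\le1$. Expand each term of Eq. (2) in products of the $X_a$ on $A$, and propagate such a product upward through layers $1,\dots,\tau-1$. On each bond, split the operator into its identity and traceless parts. Call the set of bonds with traceless parts a *pattern*.

By isotropy, an independent Haar-random unitary may be inserted on each bond. Its two-copy average removes cross terms between patterns. On the traceless part, it acts as the rank-one projector onto $\sum_aX_a\otimes X_a$. Hence the contribution of each pattern is nonnegative and factorizes:

- A tensor that touches no pattern bond gives the factor 1.
- A tensor whose pattern bonds are its input and the single output $i$ gives $\bar u_i$.
- Any other tensor gives a factor bounded in terms of $\chi$, $b$, and $k$.
- Layer $\tau$ and everything above it give one such bounded factor. It vanishes unless an output of $U$ is in the pattern.

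*Upper bound.* Isometries map the identity to the identity in the Heisenberg picture. So every pattern is a union of upward paths from the sites of $A$, and there are at most $\tau^k$ patterns. Each has at most $2k$ tensors of the third kind, where paths end or merge.

A contributing pattern contains the whole path from some $j\in A$ to $U$. At most $k-1$ merges lie on this path. Its contribution is thus at most $C'\tau^{k-1}\prod(\bar u_i+1/\tau)$, with the product taken along the path and $C'=C'(\chi,b,k)$. Summed over all $j\in\mathcal S$, these products give $(\lambda+b/\tau)^{\tau-1}\le e^{b/\lambda}\lambda^{\tau-1}$. Finally, $\sum_{A\ni j}c_A\le K$.

*Lower bound.* Keep only the terms $A=\{j\}$. Let $\rho$ be the state on the outputs of $U$, and let $\mathcal D_i$ completely depolarize output $i$. The top factor for a path through output $i$ is

$$
t_i=\frac1N\sum_a\operatorname{Avg}\big\|[X_a^{(i)},\rho]\big\|_2^2=\frac{2\chi}N\operatorname{Avg}\|\rho-\mathcal D_i\rho\|_2^2 .
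$$

The $\mathcal D_i$ are commuting orthogonal projectors, so $\sum_i(1-\mathcal D_i)\ge1-\prod_i\mathcal D_i$. Since $\rho$ has rank at most $\chi$, we get $\sum_it_i\ge\frac{2\chi}N(\frac1\chi-\frac1N)\ge\frac1N=\chi^{-b}$. The paths below each output sum to $\lambda^{\tau-1}$. ∎

## Appendix B: Bounds for all bond dimensions

From now on, $\rho$ denotes the Choi state of the channel, on a reference $R\cong\mathbb C^\chi$ and the outputs $1,\dots,b$. Thus $\rho_R=\mathbb 1/\chi$. Define

$$
f_j:=\operatorname{Tr}\rho_{Rj}^2,\qquad\Delta_j:=\rho_{Rj}-\rho_R\otimes\rho_j=\frac1\chi\sum_aX_a^T\otimes\mathcal E_j(X_a).
$$

Since $\|\Delta_j\|_2^2=f_j-\operatorname{Tr}\rho_j^2/\chi$ and $\operatorname{Tr}\rho_j^2\ge1/\chi$,

$$
u_j=\frac{\chi^2\|\Delta_j\|_2^2}{\chi^2-1}\le\frac{\chi^2f_j-1}{\chi^2-1}\le f_j. \tag{B1}
$$

*Proof of Eq. (12a).* Let $P_1,P_2,P_3$ be the Pauli matrices on a Haar-random two-dimensional input subspace. By Schur's lemma, $u_j=\operatorname{Avg}\|\mathcal E_j(P_j)\|_2^2/2$ for $j=1,2,3$.

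Choose Hermitian unitaries $S_j$ on output $j$ with $\operatorname{Tr}S_j\mathcal E_j(P_j)=\|\mathcal E_j(P_j)\|_1$. The three Hermitian unitaries $P_j^T\otimes S_j$ anticommute, so their squared expectation values sum to at most one. In the Choi state of the restricted channel, these expectation values are $\|\mathcal E_j(P_j)\|_1/2$.

A traceless Hermitian $Y$ obeys $\|Y\|_2^2\le\|Y\|_1^2/2$. Hence $u_1+u_2+u_3\le1$. For $b>3$, average over all triples. For $b=2$, append a trivial output. ∎

*Proof of Eq. (12b).* We test an eigenvalue equation against the closest product vector, adapting the argmax method of Jeronimo, Wu, and Xu [15]. Let $J_j=\chi\rho_{Rj}$ and

$$
W=\sum_j\big(2J_j-\operatorname{Tr}_jJ_j^2\big),\qquad\text{so that}\quad\operatorname{Tr}\rho W=\chi\sum_jf_j .
$$

Let $\phi$ be an eigenvector for the largest eigenvalue $\Omega$ of $W$. Choose a product $a_0\otimes a_1\otimes\dots\otimes a_b$ of unit vectors with maximal overlap with $\phi$, where $a_0\in R$. Rescale $\phi$ so that this overlap is 1.

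Let $\phi_j$ be the contraction of $\phi$ with all $a_i$ for $i\notin\{0,j\}$. Optimality in each single factor gives $\phi_j=a_0\otimes a_j+e_j$ with $e_j\in a_0^\perp\otimes a_j^\perp$.

For a unit vector $x\perp a_0$, put $z_j=(\langle x|\otimes\mathbb 1)e_j$ and $z=(\sum_j\|z_j\|^2)^{1/2}$. The product vector

$$
(a_0+tz\,e^{i\vartheta}x)\otimes\bigotimes_j(a_j+te^{-i\vartheta}z_j)
$$

has norm $1+t^2z^2+O(t^4)$. Its overlap with $\phi$, averaged over $\vartheta$, is $1+t^2z^3$. Maximality forces $z\le1$. Summing over an orthonormal basis of $a_0^\perp$ gives $\sum_j\|e_j\|^2\le\chi-1$.

With $v_j=J_j(a_0\otimes a_j)$, we have $\langle a_0|\operatorname{Tr}_jJ_j^2|a_0\rangle\ge\|v_j\|^2$. Therefore

$$
\Omega=\langle a_0,\dots,a_b|W|\phi\rangle\le\sum_j\big(2\|v_j\|\|\phi_j\|-\|v_j\|^2\big)\le\sum_j\|\phi_j\|^2\le b+\chi-1 .
$$

So $\sum_jf_j\le1+(b-1)/\chi$, and Eq. (B1) gives the claim. ∎

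## Appendix C: The threshold for large bond dimensions

We prove Eq. (12c) and the statement on wires. Let $\mu_j=\|\rho_{Rj}\|_\infty$, with the outputs ordered so that $\mu_1$ is largest. Call the outputs in

$$
T:=\{1\}\cup\{j:\mu_j>M/\chi\}
$$

*strong* and all others *weak*. Set

$$
s=|T|,\quad\varepsilon=1-\mu_1,\quad f=\sum_{j\in T}f_j,\quad\theta=\frac{2\sqrt\chi}M<1,\quad\gamma=1-f+\frac{s-1}{\sqrt\chi}.
$$

All error terms will be proportional to $\gamma$, which vanishes for a wire. This is why the final bound is exactly one rather than $1+o(1)$.

### 1. There are few strong outputs

For positive operators $Q_1,\dots,Q_s$, the sum has the same nonzero spectrum as the block matrix $(\sqrt{Q_i}\sqrt{Q_j})_{ij}$. Hence

$$
\Big\|\sum_jQ_j\Big\|_\infty\le\max_j\|Q_j\|_\infty+(s-1)\max_{i\ne j}\big\|\sqrt{Q_i}\sqrt{Q_j}\big\|_\infty. \tag{C1}
$$

First, let $Q_j$ project onto a top eigenvector of $\rho_{Rj}$, for $j\in T$. Because $\rho_R=\mathbb 1/\chi$, the coefficient matrix of this vector has operator norm at most $(\chi\mu_j)^{-1/2}$. The norm $\|Q_iQ_j\|_\infty$ is that of a product of two such matrices, so it is at most $1/M$. Taking the expectation value of $\sum_jQ_j$ in $\rho$ gives $\sum_{j\in T}\mu_j\le1+(s-1)/M$. Thus $(s-1)(M/\chi-1/M)\le\varepsilon$. Since $M^2>4\chi$, it follows that $(s-1)/\sqrt\chi\le\theta\varepsilon$.

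Second, take $Q_j=\rho_{Rj}$. On the systems $R,i,j$, we have $\|\sqrt{Q_i}\sqrt{Q_j}\|_2^2=\operatorname{Tr}\rho_R^2=1/\chi$. So Eq. (C1) gives $f\le\mu_1+(s-1)/\sqrt\chi$, that is, $\varepsilon\le\gamma$.

Together, these imply $\gamma\le1-f+\theta\gamma$, and hence

$$
0\le\varepsilon\le\gamma\le\frac{1-f}{1-\theta}. \tag{C2}
$$

### 2. Strong outputs limit measurements on the weak ones

Write $F(\psi,\varphi)=\|\sqrt\psi\sqrt\varphi\|_1^2$ for positive operators. We use Uhlmann's theorem and the concavity of $F$ in each argument [16].

**Lemma 6.** *For positive operators $\psi,\varphi$ on $R$ and $s$ further systems,*

$$
\sum_j\operatorname{Tr}(\psi_{Rj}\varphi_{Rj})\le F(\psi_R,\varphi_R)+(s-1)\sqrt{F(\psi_R,\varphi_R)\operatorname{Tr}(\psi_R\varphi_R)} .
$$

*Proof.* Purify both operators on a common space, and let $C=\operatorname{Tr}_R|\psi\rangle\langle\varphi|$ and $C_j=\operatorname{Tr}_jC$. Then

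$$
\|C\|_1^2=F(\psi_R,\varphi_R),\qquad\|C\|_2^2=\operatorname{Tr}(\psi_R\varphi_R),\qquad\|C_j\|_2^2=\operatorname{Tr}(\psi_{Rj}\varphi_{Rj}).
$$

Let $\Sigma=\sum_j\|C_j\|_2^2$, $Y_j=\mathbb 1_j\otimes C_j$, and $Y=\sum_jY_j$. Then $\Sigma=\operatorname{Tr}Y^\dagger C$. The polar decomposition and the Cauchy–Schwarz inequality give $\Sigma^2\le\|C\|_1\operatorname{Tr}(|C|\,Y^\dagger Y)$.

The diagonal part $\sum_jY_j^\dagger Y_j$ has operator norm at most $\Sigma$. For $i\ne j$,

$$
\|Y_i^\dagger Y_j\|_2^2=\operatorname{Tr}\big[\operatorname{Tr}_j(C_iC_i^\dagger)\operatorname{Tr}_i(C_jC_j^\dagger)\big]\le\|C_i\|_2^2\|C_j\|_2^2 .
$$

So the off-diagonal part has Hilbert–Schmidt norm at most $(s-1)\Sigma$. Thus $\Sigma\le\|C\|_1\big(\|C\|_1+(s-1)\|C\|_2\big)$. ∎

Now measure any subset of the weak outputs. For outcome $y$, let $\rho^y$ be the unnormalized state of the unmeasured systems, and let $\pi_y=\operatorname{Tr}\rho^y$. Define

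$$
F_{yy'}=F(\rho_R^y,\rho_R^{y'}),\qquad t_{yy'}=\chi\operatorname{Tr}(\rho_R^y\rho_R^{y'}).
$$

Then $\sum_{y,y'}t_{yy'}=1$. The Cauchy–Schwarz inequality gives $F_{yy'}\le\min\{t_{yy'},\pi_y\pi_{y'}\}$. Summing Lemma 6 over all pairs $\rho^y,\rho^{y'}$ and applying Cauchy–Schwarz once more yields $f\le\sum F_{yy'}+(s-1)/\sqrt\chi$, that is,

$$
1-\sum_{y,y'}F_{yy'}\le\gamma. \tag{C3}
$$

This has two consequences.

*Classical signals are small.* For an unmeasured output $j$, define the separable state

$$
\omega=\sum_y\rho_R^y\otimes\rho_j^y/\pi_y\qquad\text{and}\qquad Z=\omega-\rho_R\otimes\rho_j. \tag{C4}
$$

The overlaps $o_{yy'}=\operatorname{Tr}(\rho_j^y\rho_j^{y'})/(\pi_y\pi_{y'})$ lie in $[0,1]$. Hence

$$
\chi\|Z\|_2^2=\sum_{y,y'}o_{yy'}(t_{yy'}-\pi_y\pi_{y'})\le\sum_{y,y'}\big(t_{yy'}-\min\{t_{yy'},\pi_y\pi_{y'}\}\big)\le\gamma. \tag{C5}
$$

*The outcomes carry little information.* We use the elementary inequality

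$$
x\ln x-x+1\le(2+\ln\chi)(\sqrt x-1)^2\qquad\text{for }0\le x\le\chi .
$$

With $x=t^2$, it follows from $2t^2\ln t\le(t-1)(3t-1)$ for $t\le1$ and from $(4t-2)\ln t\le(t-1)(3t-1)$ for $t\ge1$. Both are equalities at $t=1$ and are checked by isolating $\ln t$ and differentiating.

Apply this inequality to the eigenvalues of $\chi\sigma$ for a state $\sigma$ on $R$. For the relative entropy, we get $D(\sigma\|\rho_R)\le(4+2\ln\chi)\big(1-F(\sigma,\rho_R)\big)$. By concavity, $\sum_y\pi_yF(\rho_R^y/\pi_y,\rho_R)\ge\sum_{y,y'}F_{yy'}$. So Eq. (C3) bounds the mutual information,

$$
I(R:y)=\sum_y\pi_yD(\rho_R^y/\pi_y\,\|\,\rho_R)\le(4+2\ln\chi)\,\gamma. \tag{C6}
$$

### 3. Weak outputs are nearly classical

We combine the conditioning argument of Brandão and Harrow [17], applied to broadcast channels in Ref. [18], with the estimator used for classical shadows [19].

Measure the weak outputs one after another with a POVM $E_a=\chi w_a|a\rangle\langle a|$. Here the finite ensemble $\{w_a,|a\rangle\}$ reproduces the first three moments of a Haar-random pure state. Such an ensemble exists by Carathéodory's theorem.

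Fix a weak output $j$. Let $y$ collect the earlier outcomes, let $a$ be the outcome at $j$, and put $I_j=I(R:a\,|\,y)$. The chain rule and Eq. (C6) give

$$
\sum_{j\notin T}I_j\le(4+2\ln\chi)\,\gamma. \tag{C7}
$$

Define $\omega_j$ and $Z_j$ by Eq. (C4) with these earlier outcomes, and let $X=\rho_{Rj}-\omega_j=\Delta_j-Z_j$. Then $\operatorname{Tr}_jX=0$. Consider the operators $O_a=(\chi+1)\langle a|X|a\rangle$ on $R$. The second and third Haar moments give

$$
\sum_aO_a\otimes E_a=X,\qquad\sum_aO_a^2\otimes E_a=\frac{\chi+1}{\chi+2}\Big[\operatorname{Tr}_j(X^2)\otimes\mathbb 1+X^2+\big((X^\Gamma)^2\big)^\Gamma\Big], \tag{C8}
$$

where $\Gamma$ transposes output $j$. Introduce two states and an observable,

$$
\xi=\bigoplus_{y,a}\operatorname{Tr}_j(E_a\rho^y_{Rj}),\qquad\zeta=\bigoplus_{y,a}\Pr(a|y)\,\rho_R^y,\qquad O=\bigoplus_{y,a}O_a .
$$

Then $D(\xi\|\zeta)=I_j$ and $\operatorname{Tr}(\xi-\zeta)O=\operatorname{Tr}(\rho_{Rj}-\omega_j)X=\|X\|_2^2$.

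The second moments $\operatorname{Tr}\xi O^2$ and $\operatorname{Tr}\zeta O^2$ are the expectation values of the second operator in Eq. (C8) in $\rho_{Rj}$ and $\omega_j$. We bound its three terms as follows.

- Both states have the marginal $\mathbb 1/\chi$ on $R$.
- We have $\rho_{Rj}\le M/\chi$ because $j$ is weak, and $\omega_j\le1/\chi$ by Eq. (C4).
- Both partial transposes are at most $1/\chi$, because the map $Y\mapsto\operatorname{Tr}(Y)\mathbb 1-Y^T$ is completely positive.

Therefore

$$
\operatorname{Tr}\xi O^2\le\frac{M+2}\chi\|X\|_2^2,\qquad\operatorname{Tr}\zeta O^2\le\frac3\chi\|X\|_2^2 .
$$

Now write $\xi-\zeta=\sqrt\xi(\sqrt\xi-\sqrt\zeta)+(\sqrt\xi-\sqrt\zeta)\sqrt\zeta$. All states obey $\|\sqrt\xi-\sqrt\zeta\|_2^2\le D(\xi\|\zeta)$ [20]. The Cauchy–Schwarz inequality then gives $\|X\|_2^2\le\sqrt{I_j}\big(\sqrt{\operatorname{Tr}\xi O^2}+\sqrt{\operatorname{Tr}\zeta O^2}\big)$, and so

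$$
\|\Delta_j-Z_j\|_2\le\big(\sqrt{M+2}+\sqrt3\big)\sqrt{I_j/\chi}. \tag{C9}
$$

### 4. Summing over all outputs

Equations (C5), (C7), and (C9), together with the triangle inequality, give

$$
\Big(\sum_{j\notin T}\|\Delta_j\|_2^2\Big)^{1/2}\le(\sqrt b+\kappa)\sqrt{\gamma/\chi}.
$$

By Eqs. (B1) and (C2), the weak outputs thus contribute at most $\beta(1-\theta)\gamma\le\beta(1-f)$ to $\sum_ju_j$. The strong outputs contribute at most $f$. Equation (C2) also shows that $f\le1$. Hence

$$
\sum_ju_j\le f+\beta(1-f)\le\max\{1,\beta\}.
$$

For $\beta<1$, the same inequalities give $1-\sum_ju_j\ge(1-\beta)(1-\theta)\varepsilon$. So $\sum_ju_j=1$ requires $\mu_1=1$. Then $\rho_{R1}$ is a pure maximally entangled state, and the channel is a wire. ∎
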